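# Anatomize Revisited: A Short Proof of Its Reconstruction Error Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Xiao and Tao's algorithm *Anatomize* divides a table into $l$-diverse groups while nearly minimizing the error of reconstructing the table. This article gives a short, self-contained proof of their guarantee. It applies to every $l \ge 2$ and every table that admits an $l$-diverse partition, under the $L_p$ error for any positive integer $p$. We write the total error as a sum, over the tuples, of one convex non-increasing function. Monotonicity then gives the lower bound, and one chord gives the upper bound, with the original approximation ratio. The same argument covers the KL-divergence, and a short count covers the discernability metric. As a by-product, *Anatomize* is exactly optimal for $p = 2$.

## 1 Introduction

A publisher of personal data must hide individual sensitive values without making the data useless. *Anatomy* [7, 8] does so by dividing the tuples into groups, and releasing only the multiset of sensitive values in each group. The partition is *$l$-diverse* [3] if no value accounts for more than $1/l$ of any group.

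For example, Table 1 shows a 3-diverse partition of the seven patient records used in [8]. An analyst who tries to recover a patient's disease assigns probability $1/4$ to the correct answer in the first group, and $1/3$ in the second. We call this probability the *frequency* of the tuple.

| Group | Diseases | Frequency of each tuple | Sum of frequencies |
|---|---|---|---|
| 1 | dyspepsia, flu, gastritis, pneumonia | 1/4 | 1 |
| 2 | bronchitis, gastritis, pneumonia | 1/3 | 1 |

Table 1: A 3-diverse partition

The main theorem of [8] (Theorem 3, with the lower bound in Lemma 1) concerns the $L_p$ reconstruction error on a table of $n$ tuples. It states that *Anatomize* is optimal when $l$ divides $n$, and within an explicit factor $1 + O(1/n)$ of optimal otherwise, for fixed $l$ and $p$.

### 1.1 Difficulties in the Existing Analysis

The proof in [8] has three parts. Correctness of the grouping is argued backwards through the iterations. The lower bound comes from a multivariate minimization with Lagrange multipliers. The upper bound follows the leftover tuples one at a time, bounds each increase of the error through a second-derivative calculation, and telescopes. Both bounds are then derived again for each of two other metrics.

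The multiplier step is also incorrect as written. It asserts that, for a given number of distinct values, the average error of a group is smallest when the values are equally frequent. For $p = 2$, that is where the error is *largest*: the 2-diverse counts $(2,1,1)$ give $5/8$, whereas $(1,1,1)$ give $2/3$. The lower bound itself is true, as we will show.

### 1.2 Rationale of the New Proof

The $L_p$ error of a tuple depends on the whole distribution of its group. After the errors in a group are added up, however, they can be redistributed so that a tuple of frequency $q$ pays exactly $g(q)$, for one convex non-increasing function $g$. Since $l$-diversity says $q \le 1/l$, the lower bound is immediate.

For the upper bound, observe that the frequencies in each row of Table 1 add up to 1. This holds in every group whose values are distinct. Hence, the number of groups made by *Anatomize* determines the sum of all frequencies. Replacing $g$ by a chord turns the error into a linear function of this known sum, so we never need to know where the leftover tuples went.

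### 1.3 Contributions

For $l \ge 2$ and any table admitting an $l$-diverse partition, we obtain the following.

- We prove the lower bound and the approximation ratio of [8] for every positive integer $p$, and simultaneously for the KL-divergence. The proof has no multivariate optimization, no tuple-by-tuple accounting, and no case distinction on $n \bmod l$.
- We establish the correctness of *Anatomize* from a single invariant.
- We recover the discernability bounds of [8] from one identity, and show that *Anatomize* is exactly optimal for $p = 2$.

Section 2 reviews earlier work, and Section 3 fixes the definitions. Section 4 rewrites the error, Section 5 analyzes the algorithm, and Section 6 concludes. The proofs are in the appendix, and rely on no result of [7, 8].

## 2 Related Work

### 2.1 Anatomy

The algorithm, the error measures, and the bounds that we reprove are due to Xiao and Tao. Their conference paper [7] treats $p = 2$, and the extended article [8] treats general $p$ and the other two metrics. We know of no other proof of the general theorem.

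We keep their pigeonhole argument for placing a leftover tuple. Convexity also appears in their upper bound, for the error of a group of $x$ distinct values as a function of $x$. In our notation, this function is $x\,g(1/x)$. What we add is that $g$ describes *arbitrary* groups, so that it yields both bounds.

### 2.2 Diverse Partitions

The condition for an $l$-diverse partition to exist goes back to Machanavajjhala et al. [3]. Li, Yi, and Zhang [2, Lemma 4] and Sauermann and Zakharov [6, Lemma 3.4] give short constructions of partitions into groups of distinct values. Their procedures differ from *Anatomize*, and they do not study reconstruction error. The greedy rule in *Anatomize* is known in scheduling as "longest remaining processing time first" [5], and our invariant is in the spirit of the analysis of that rule. When the loss is instead the number of suppressed entries, optimal $l$-diversity is NP-hard for $l \ge 3$ [9].

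### 2.3 Convexity

We use two standard ideas, both verified where they are needed. A product of non-negative, non-increasing, convex functions of one variable is convex [1]. Bounding an average of a convex function by its chord is the Edmundson–Madansky inequality [4].

## 3 Formalization

Let $T$ be a table of $n \ge 1$ tuples, each carrying one sensitive value. Fix an integer $l \ge 2$, and set $r = n \bmod l$. A partition divides $T$ into non-empty *QI-groups* $QI_1, \dots, QI_m$. Let $c_j(v)$ be the number of tuples in $QI_j$ with value $v$, and let $q_j(v) = c_j(v)/|QI_j|$. The *frequency* of a tuple $t \in QI_j$ with value $v$ is $q_t = q_j(v)$.

**Definition 1 ($l$-diversity).** *A partition is $l$-diverse if $q_t \le 1/l$ for all $t \in T$.*

If such a partition exists, summing over its groups shows that $T$ is *eligible*: no value occurs more than $n/l$ times. As in [8], we assume eligibility throughout.

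Anatomy publishes the non-sensitive attributes exactly. The reconstruction of $t \in QI_j$ is therefore the distribution $q_j$ on the sensitive values, whereas the truth is a point mass.

**Definition 2 (Reconstruction error [8]).** *For $t \in QI_j$ with value $v$, let*

$$
E_t = \begin{cases}
(1-q_t)^p + \sum_{u \ne v} q_j(u)^p & (L_p,\ p \text{ a positive integer}),\\
-\log q_t & (\text{KL-divergence}),\\
|QI_j| & (\text{discernability}).
\end{cases}
$$

*The reconstruction error of the partition is $RCE = \sum_{t \in T} E_t$.*

Following [8], no $p$-th root is taken.

## 4 Error as a Function of Frequency

Define

$$
g(q) = \begin{cases}
(1-q)\left[(1-q)^{p-1} + q^{p-1}\right] & (L_p),\\
-\log q & (\text{KL-divergence}).
\end{cases} \tag{1}
$$

**Lemma 1.** *Under either metric in Equation 1, every partition satisfies*

$$RCE = \sum_{t \in T} g(q_t). \tag{2}$$

*Moreover, $g$ is positive, non-increasing, and convex on $(0, 1/2]$.*

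Under $L_p$, the individual terms $E_t$ and $g(q_t)$ may differ, but their sums over each group agree.

## 5 Near-Optimality of Anatomize

### 5.1 The Algorithm

*Anatomize* [7, 8] puts the tuples into buckets, one per sensitive value, and then runs two phases.

**Group creation.** While at least $l$ buckets are non-empty, form a new group by removing one tuple from each of the $l$ currently largest buckets.

**Residue assignment.** Add each remaining tuple to a group that does not yet contain its value.

Our results hold for every way of breaking ties and of choosing tuples and groups.

**Property 1.** *On an eligible table, group creation makes $\lfloor n/l \rfloor$ groups and leaves $r$ tuples, at most one per bucket. Residue assignment always succeeds. Hence, every final group consists of between $l$ and $2l-1$ tuples with distinct values.*

In particular, the output is $l$-diverse. The frequencies in each of its groups add up to 1, so

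$$
\frac{1}{2l-1} \le q_t \le \frac1l
\qquad\text{and}\qquad
\sum_{t \in T}\left(\frac1l - q_t\right) = \frac nl - \left\lfloor \frac nl \right\rfloor = \frac rl. \tag{3}
$$

### 5.2 Analysis

**Theorem 1.** *Let $l \ge 2$ and let $T$ be eligible. Measure the error by $L_p$ with $p$ a positive integer, or by the KL-divergence. Then every $l$-diverse partition has $RCE \ge n\,g(1/l)$, and every output of Anatomize has*

$$
RCE \le n\,g(1/l)\left(1 + \frac{r}{l-1}\cdot\frac{2l-1}{n}\cdot\phi\right),
\qquad
\phi = \frac{g\big(1/(2l-1)\big)}{g(1/l)} - 1 \ge 0.
$$

*Thus Anatomize attains the lower bound when $l$ divides $n$, and always stays within a factor $1 + \frac{2l-1}{n}\phi$ of it.*

Under $L_p$, we have $g(1/x) = (1-1/x)^p + (x-1)(1/x)^p$. So $n\,g(1/l)$ is the bound in Lemma 1 of [8], and $\phi$ is the quantity in its Theorem 3. Under the KL-divergence, the lower bound is $n \log l$ and $\phi = \log(2 - 1/l)/\log l$, which gives its Lemma 2 and Theorem 4.

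The factor $1 + \frac{2l-1}{n}\phi$ is attained when $r = l-1$ and all residue tuples join the same group. This can happen, for instance, when all values in $T$ are distinct.

**Discernability.** The next theorem gives Lemma 3 and Theorem 5 of [8].

**Theorem 2.** *Let $l \ge 2$ and let $T$ be eligible. Under the discernability metric, every $l$-diverse partition has $RCE \ge (n+r)l + r$. Anatomize attains this bound when $l$ divides $n$, and always stays within a factor $1 + \frac{l^2-3l+2}{nl+l^2-1}$ of it.*

**Squared error.** For $p = 2$, the ratio in [8] is $1 + 1/n$. Equation 2 shows that this gap lies entirely in the lower bound.

**Corollary 1.** *Let $l \ge 2$, $p = 2$, and let $T$ be eligible. The minimum RCE over all $l$-diverse partitions is $n - \lfloor n/l \rfloor$, and every output of Anatomize attains it.*

For example, Table 1 has error $7 - 2 = 5$, which is optimal although the bound in Theorem 1 is only $14/3$.

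## 6 Conclusions

The $L_p$ and KL guarantees of *Anatomize* follow from two facts: the error is a sum of one convex non-increasing function of the frequencies, and the algorithm fixes the sum of those frequencies.

The proof of Theorem 1 applies unchanged to real $p \ge 2$, but the statement does not extend to all real $p \ge 1$. For $p = 3/2$ and $l = 4$, we have $g(1/4) = 3(1+\sqrt3)/8 > 1$. A single group of $n$ distinct values has average error $g(1/n) \to 1$, which violates the lower bound for large $n$. We have not determined the exact optimum for $p \ge 3$ when $l$ does not divide $n$.

## Appendix

**Proof of Lemma 1.** All claims are immediate for $g(q) = -\log q$. For $L_p$, consider a value that occurs $c \ge 1$ times in a group of size $s$, and let $q = c/s$. This value contributes $(1-q)^p$ to the error of each of its $c$ owners, and $q^p$ to that of each of the other $s - c = c(1-q)/q$ tuples. Its total contribution is

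$$c(1-q)^p + c(1-q)q^{p-1} = c\,g(q).$$

Summing over values and groups gives Equation 2.

Next, write $g = (1-q)h$, where $h(q) = (1-q)^{p-1} + q^{p-1} > 0$. The function $h$ is convex on $(0,1)$ and symmetric about $1/2$, so $h' \le 0$ on $(0, 1/2]$. On that interval, $g > 0$ and

$$g' = -h + (1-q)h' \le 0, \qquad g'' = -2h' + (1-q)h'' \ge 0. \qquad \square$$

**Proof of Property 1.** Let $b_1 \ge b_2 \ge \cdots$ be the current bucket sizes, padded with zeros, and let $N$ be their sum. We claim that, throughout group creation,

$$b_1 \le \max\{N/l,\ b_l + 1\}. \tag{4}$$

This holds initially by eligibility. An iteration lowers $N/l$ by 1 and $b_l$ by at most 1, so it preserves Inequality 4 if it lowers $b_1$. If it does not lower $b_1$, a largest bucket was passed over. Then the $l$ chosen buckets also had size $b_1$, and afterwards $b_l \ge b_1 - 1$. This proves the claim.

When the phase ends, $b_l = 0$, and so $N \le (l-1)b_1$. If $b_1 \ge 2$, both terms on the right of Inequality 4 would be smaller than $b_1$. Thus $b_1 \le 1$ and $N \le l-1$. It follows that $N = r$, and that there are $m = \lfloor n/l \rfloor$ groups.

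By eligibility, a residue tuple shares its value with at most $m-1$ other tuples, so one of the $m$ groups can accept it. Each group starts with $l$ distinct values and gains at most $r \le l-1$ new ones. $\square$

**Proof of Theorem 1.** In an $l$-diverse partition, $q_t \le 1/l \le 1/2$ for every $t$. By Lemma 1,

$$RCE = \sum_{t} g(q_t) \ge n\,g(1/l).$$

For the output of *Anatomize*, let $a = 1/(2l-1)$ and $b = 1/l$. By Equation 3, every $q_t$ lies in $[a,b]$, where the convex function $g$ is at most its chord:

$$g(q_t) \le g(b) + (b - q_t)\,\frac{g(a) - g(b)}{b-a}.$$

Sum over $t$, using $\sum_t (b - q_t) = r/l$ and $b - a = \frac{l-1}{l(2l-1)}$. This gives

$$RCE \le n\,g(b) + \frac{r}{l-1}\,(2l-1)\big(g(a) - g(b)\big).$$

Since $g(a) - g(b) = g(b)\,\phi \ge 0$, this is the stated bound. The last sentence of the theorem follows from $0 \le r \le l-1$. $\square$

**Proof of Theorem 2.** In an $l$-diverse partition, each $e_j = |QI_j| - l$ is a non-negative integer. Hence $m \le \lfloor n/l \rfloor$, and $\sum_j e_j = n - ml \ge r$. Also,

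$$RCE = \sum_j |QI_j|^2 = nl + \sum_j |QI_j|\,e_j.$$

Whenever $e_j > 0$, we have $|QI_j| \ge l+1$. Therefore $RCE \ge nl + (l+1)r = (n+r)l + r$.

For *Anatomize*, Property 1 gives $\sum_j e_j = r$ and $|QI_j| \le 2l-1$, so $RCE \le nl + (2l-1)r$. The ratio of the two bounds is

$$1 + \frac{(l-2)\,r}{nl + (l+1)\,r}.$$

This expression equals 1 at $r = 0$, is non-decreasing in $r$, and equals the stated factor at $r = l-1$. $\square$

**Proof of Corollary 1.** For $p = 2$, we have $g(q) = 1 - q$, so $RCE = n - \sum_t q_t$. In an $l$-diverse partition, every integer $c_j(v)$ is at most $\lfloor |QI_j|/l \rfloor$. The frequencies in $QI_j$ therefore add up to at most $\lfloor |QI_j|/l \rfloor$, and

$$\sum_t q_t \le \sum_j \lfloor |QI_j|/l \rfloor \le \lfloor n/l \rfloor.$$

By Equation 3, *Anatomize* achieves equality. $\square$
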